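\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\bS}{\mathbb S}
\newcommand{\bA}{\mathbb A}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\g}{\gamma}
\newcommand{\eps}{\epsilon}

\title{Clipped Residual Algorithms and the Horizon Factor\\ of Approximate Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a polynomial-time method loses when the optimal $Q$-function is only within $\eps$ of the span of arbitrary features. Given a simulator and a sampling distribution of bounded concentrability, a stochastic iteration derived from a variational objective with a clipped Bellman residual finds a policy with loss at most $2\eps/(1-\g)^2$, up to any prescribed tolerance. Neither the dimension nor the concentrability multiplies $\eps$. Assuming that sparse parities with noise are hard to learn, we also prove that no polynomial-time method improves the order $\eps/(1-\g)^2$, although polynomially many samples suffice for the order $\eps/(1-\g)$.
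\end{abstract}

\section{Introduction}

Let $(\bS,\bA,P,r,\g)$ be a Markov decision process (MDP) whose state space is finite but too large to enumerate. The rewards $r(s,a)$ lie in $[0,1]$, the initial state has law $\nu_0$, and $H=1/(1-\g)$ is the horizon. For a policy $\pi:\bS\to\bA$ and a function $q$ on $\bS\times\bA$, set
\[
(P^\pi q)(s,a)=\E_{s'\sim P(\cdot|s,a)}\,q(s',\pi(s')),\qquad
(\cT q)(s,a)=r(s,a)+\g\,\E_{s'\sim P(\cdot|s,a)}\max_{a'}q(s',a').
\]
The optimal $Q$-function solves $Q^*=\cT Q^*$. We write $V^*(s)=\max_aQ^*(s,a)$, and $\pi^*$ for a policy attaining these maxima. If $J(\pi)$ denotes the expected discounted return from $\nu_0$, the \emph{loss} of $\pi$ is $J(\pi^*)-J(\pi)$.

Approximate dynamic programming replaces $Q^*$ by $Q_\theta=\phi^\top\theta$, where the features $\phi(s,a)\in\mathbb R^d$ have Euclidean norm at most one. Our only requirement on the features is that some unknown $\bar\theta$ satisfies
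\begin{equation}\label{eq:approx}
\|Q_{\bar\theta}-Q^*\|_\infty\le\eps,\qquad \|\bar\theta\|\le B .
\end{equation}
This alone does not make the problem tractable, even for $\eps=0$ \cite{WAS,KLLM}, so one also needs a sampling distribution $\mu$ on $\bS\times\bA$ that covers the dynamics \cite{MS}. Let $R^\pi=(1-\g)(I-\g P^\pi)^{-1}$, which is a stochastic matrix, and let $\nu^\pi=(\nu_0\times\pi)R^\pi$ be the occupancy measure of $\pi$. We assume the concentrability bounds
\begin{equation}\label{eq:cover}
\nu^\pi\le C\mu,\qquad \mu R^\pi\le C\mu\qquad\text{for all }\pi .
\end{equation}
Applied to constant policies, they give $|\bA|\le C$. A \emph{learner} knows $\g,\eps,B,C$, can sample from $\mu$ and $\nu_0$, and observes states through their features. For any action at any state it has met, a simulator returns the reward and a fresh next state. The learner outputs a policy, which then acts without the simulator.

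For state aggregation, where the features are the indicators of a partition, the attainable loss is well understood. Approximate value iteration has loss $O(H^2\eps)$ \cite{TVR}. Van Roy \cite{VR} showed that weighting the states by the invariant distribution of the resulting policy removes one factor of $H$, and an efficient algorithm with loss $O(H\eps)$ per episode is given in \cite{DVZ}. These arguments are specific to aggregation.

For general features, fitted value iteration needs the span to be nearly invariant under $\cT$ \cite{MS}. The guarantees for approximate policy iteration need the $Q$-function of every policy to be nearly linear, and they carry a factor $\sqrt d$ \cite{LSW,WGKS}. Approximate linear programming \cite{dFVR,DFM} needs only the optimal value to be nearly linear, and it approximates this value within $2H\eps$ in an $L^1$ norm with prescribed weights. The loss of the greedy policy, however, is governed by that policy's own occupancy measure, and a mismatch between the two weights multiplies the bound. Suitable weights are characterized by a fixed point condition in \cite{dFW}, but we know of no polynomial bound for finding them.

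The remaining approaches are not known to be efficient. The tournament of \cite{XJ21}, which uses a single next state per sample, enumerates the function class and has loss $O(\sqrt CH^2\eps)$. The factor $\sqrt C$ is removed in \cite{ACK} under approximate Bellman completeness, where the computational cost of doing so is left open. Minimizing the Bellman residual gives a loss linear in $H$ \cite{WB,XJ20}, but this problem is nonconvex \cite{LY} and NP-hard in general \cite{PZ}. Two questions therefore remain. Can a polynomial-time learner with arbitrary features guarantee a loss of $\eps$ times a function of $H$ alone? If so, can this function be linear, as it is for aggregation?

{\bf Contributions.}
We answer the first question positively. The starting point is the variational actor-critic method of Zhu and Ying \cite{ZY}, which adds a linear term to the squared Bellman residual and clips the update according to the sign of the residual. We use the same structure, but let the clipped residual supply the weights of the linear term. For every $\tau>0$, the resulting iteration has expected loss at most
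\[
2H^2\eps+7H^2\tau .
\]
Its running time is polynomial in $d,B,C,H,1/\tau$, and it stores $O(d)$ numbers (Theorem \ref{thm:upper}). This result is unconditional.

We answer the second question negatively, under a hardness assumption for sparse parities with noise. Every polynomial-time learner has loss $\Omega(H^2\eps)$ on some instance, whatever the form of its policy (Theorem \ref{thm:lower}). The obstruction is computational, since exhaustive search approaches the loss $4H\eps$ with polynomially many samples.

{\bf Contents.}
Section \ref{sec:alg} derives the algorithm, first with exact expectations and then with samples. Section \ref{sec:est} bounds its loss and that of exhaustive search. Section \ref{sec:lower} proves the lower bound. Routine proofs are collected in the appendices.

\section{Clipped Residual Algorithm}\label{sec:alg}

Section \ref{sec:mb} motivates the update when $\eps=0$ and the residual can be evaluated exactly. Section \ref{sec:mf} adapts it to approximation and sampling errors. Throughout, $x_+=\max(x,0)$, and $\pi_\theta$ is greedy for $Q_\theta$ with a fixed rule for ties.

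\subsection{Model-based setting}\label{sec:mb}

Zhu and Ying minimize
\[
-\rho^\top V+\frac\beta2\|V-r^\pi-\g P^\pi V\|_\rho^2
\]
over a tabular value function and a policy. We take three observations from their analysis. The positive weight $\rho$ is arbitrary, because the nonnegativity of $(I-\g P^\pi)^{-1}$ places the fixed point above $V^*$ at every state. A finite prefactor $\beta$ is enough. Finally, the part of the gradient that acts through the policy helps for only one sign of the residual, and it can be clipped for the other.

Here the policy is greedy and the residual is $\ell=Q_\theta-\cT Q_\theta$, which is concave in $\theta$. We reverse the linear term, as in linear programming, and penalize one sign:
\begin{equation}\label{eq:obj}
E(\theta;\rho)=\E_\mu\Big[\rho\,Q_\theta+\frac\beta2(-\ell)_+^2\Big].
\end{equation}
This function is convex in $\theta$, and its second term enforces $\ell\ge0$. When $\ell\ge0$ everywhere, one has $Q_\theta-Q^*\ge\ell\ge0$ by Proposition \ref{prop:basic} below. Decreasing the first term then moves $\theta$ towards $\bar\theta$ for \emph{every} $\rho\ge0$, so the weight may be changed at each step. We choose $\rho=\ell_+$ and hold it fixed while differentiating. The resulting direction is
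\begin{equation}\label{eq:meanfield}
\E_\mu\big[\ell_+\,\phi-\beta(-\ell)_+\,(\phi-\g P^{\pi_\theta}\phi)\big].
\end{equation}
Compared with the gradient of the squared residual, the term through the next action has been clipped wherever $\ell>0$.

\subsection{Model-free setting}\label{sec:mf}

From now on, let $q=\min(H,(Q_\theta)_+)$, $v(s)=\max_aq(s,a)$ and $\ell=q-\cT q$. The policy $\pi_\theta$ is also greedy for $q$. Given a tolerance $\tau>0$, define
\begin{equation}\label{eq:par}
\beta=8CH^2,\qquad \tau_-=(1+\g)\eps+\tau,\qquad \tau_+=\eps+\tau+\g H(\tau_-+\tau).
\end{equation}
Draw $(s,a)\sim\mu$ and $m$ independent next states $s'_1,\dots,s'_m$. The sampled residual and its clipped parts are
\begin{equation}\label{eq:clip}
\hat\ell=q(s,a)-r(s,a)-\frac\g m\sum_{i=1}^mv(s_i'),\qquad
\rho=(\hat\ell-\tau_+)_+,\qquad \lambda=(-\hat\ell-\tau_-)_+ .
\end{equation}
The two thresholds differ by a factor of order $H$, since a tolerated negative residual can accumulate over the horizon. The sampled version of \eqref{eq:meanfield} is
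\begin{equation}\label{eq:G}
G=\rho\,\phi(s,a)-\beta\lambda\,\psi,\qquad
\psi=\phi(s,a)-\frac\g m\sum_{i=1}^m\one_{v(s_i')>0}\,\phi\big(s_i',\pi_\theta(s_i')\big).
\end{equation}
Algorithm \ref{alg} lists the steps.

\begin{algorithm}
\caption{Clipped residual iteration}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\tau$: tolerance; $m$: next states per step; $N$: number of steps
\STATE $\theta^0\gets0$ and $\eta\gets1/(16\beta)$, with $\beta,\tau_\pm$ from \eqref{eq:par}
\FOR{$j=0,\dots,N-1$}
\STATE Draw fresh $(s,a)\sim\mu$ and $s_1',\dots,s_m'\sim P(\cdot|s,a)$
\STATE $\theta^{j+1}\gets\theta^j-\eta G$, with $G$ from \eqref{eq:G} evaluated at $\theta^j$
\ENDFOR
\STATE Return $\hat\pi=\pi_{\theta^j}$ for $j$ uniform in $\{0,\dots,N-1\}$
\end{algorithmic}
\end{algorithm}

\begin{remark}
For fixed $\rho$, the objective \eqref{eq:obj} is a penalized approximate linear program, close to those of \cite{DFM,LMMN}, and $\rho$ is the state-relevance weight of \cite{dFVR}. The choice of weights can also be avoided by solving a new program at every decision, as in \cite{OWB}. Algorithm \ref{alg} instead produces a single parameter from sampled constraints. Baird \cite{Baird} mixes the semi-gradient and the residual gradient in a proportion common to all states, whereas \eqref{eq:G} selects between them pointwise by sign. Thresholds that ignore small errors are the dead zones of adaptive control \cite{PN}.
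\end{remark}

\section{Performance Estimates}\label{sec:est}

The weight $\rho$ changes with $\theta$, so we measure progress by the distance to $\bar\theta$ and not by an objective. Lemma \ref{lem:drift} shows that this distance decreases as long as either clipped part of the residual is appreciable. Theorem \ref{thm:upper} converts this into a bound on the loss. Both steps use the following standard inequalities.

\begin{proposition}\label{prop:basic}
Let $q$ be a function on $\bS\times\bA$, let $\pi$ be greedy for $q$, and let $\ell=q-\cT q$. Then
\begin{align}
q-Q^*&\ge\sum_{i\ge0}(\g P^{\pi^*})^i\ell,\label{eq:comp}\\
J(\pi^*)-J(\pi)&\le H\big(\E_{\nu^\pi}\ell-\E_{\nu^{\pi^*}}\ell\big).\label{eq:loss}
\end{align}
\end{proposition}
The proof is in Appendix \ref{app:basic}.

\subsection{Loss of the clipped iteration}

Fix $\theta$. Expectations without a subscript refer to one draw of $(s,a,s'_1,\dots,s'_m)$. The parts of the sampling errors that exceed $\tau$ are
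\[
e=\big(|\hat\ell-\ell(s,a)|-\tau\big)_+,\qquad e_*=(|\xi|-\tau)_+,
\]
where $\xi=Q^*(s,a)-r(s,a)-\frac\g m\sum_iV^*(s_i')$.

\begin{lemma}\label{lem:sample}
If $m\ge H^2\tau^{-2}\log(8CH)$, then $\E e^2$ and $\E e_*^2$ are at most $\zeta:=\tau^2/(8\beta C)$.
\end{lemma}
The proof is in Appendix \ref{app:sample}. Define two functions on $\bS\times\bA$ by
\[
w_+=(\ell-\tau_+-\tau)_+,\qquad w_-=(-\ell-\tau_--\tau)_+ .
\]
For every draw, they satisfy
\begin{equation}\label{eq:w}
w_+(s,a)\le\rho+e,\qquad w_-(s,a)\le\lambda+e .
\end{equation}

\begin{lemma}\label{lem:drift}
Let $m$ be as in Lemma \ref{lem:sample} and $Z(\theta)=\E[\rho^2+\beta\lambda^2]$. For every $\theta\in\mathbb R^d$,
\[
\E\,G^\top(\theta-\bar\theta)\ge\tfrac14Z(\theta)-\beta\zeta,\qquad \E\|G\|^2\le4\beta Z(\theta).
\]
\end{lemma}
\begin{proof}
The second bound follows from $\rho\lambda=0$ and $\|\psi\|\le2$. For the first, we treat the two signs separately.

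Suppose $\lambda>0$. Then $q(s,a)<1+\g H=H$, so $Q_\theta(s,a)\le q(s,a)$ and
\[
(Q_\theta-Q_{\bar\theta})(s,a)\le(q-Q^*)(s,a)+\eps .
\]
At every state $s'$ one has
\[
\one_{v(s')>0}\,(Q_\theta-Q_{\bar\theta})(s',\pi_\theta(s'))\ge v(s')-V^*(s')-\eps .
\]
Indeed, if $v(s')>0$, then $Q_\theta(s',\pi_\theta(s'))\ge v(s')$ and $Q_{\bar\theta}(s',\cdot)\le V^*(s')+\eps$. If $v(s')=0$, the right side is nonpositive. Combining the two displays gives
\begin{equation}\label{eq:neg}
-\psi^\top(\theta-\bar\theta)\ge-\hat\ell+\xi-(1+\g)\eps=\lambda+\tau+\xi\ge\lambda-e_* .
\end{equation}

Suppose $\rho>0$. Then $q(s,a)>0$, so $Q_\theta(s,a)\ge q(s,a)$. Write $R=R^{\pi^*}$. Inserting $\ell\ge-(\tau_-+\tau)-w_-$ into the terms $i\ge1$ of \eqref{eq:comp} yields
\[
q-Q^*\ge\ell-\g H(\tau_-+\tau)-HRw_- .
\]
Since $\ell(s,a)\ge\hat\ell-\tau-e$, the definition of $\tau_+$ gives
\begin{equation}\label{eq:pos}
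\phi(s,a)^\top(\theta-\bar\theta)\ge(q-Q^*)(s,a)-\eps\ge\rho-e-H(Rw_-)(s,a).
\end{equation}

Multiply \eqref{eq:neg} by $\beta\lambda$ and \eqref{eq:pos} by $\rho$. By Young's inequality, every draw satisfies
\[
G^\top(\theta-\bar\theta)\ge\tfrac12\rho^2-e^2-H^2(Rw_-)(s,a)^2+\tfrac\beta2\lambda^2-\tfrac\beta2e_*^2 .
\]
Jensen's inequality, \eqref{eq:cover} and \eqref{eq:w} bound the third term:
\[
H^2\,\E_\mu(Rw_-)^2\le H^2\,\E_{\mu R}\,w_-^2\le CH^2\,\E_\mu w_-^2\le\tfrac\beta4(\E\lambda^2+\zeta).
\]
Therefore
\[
\E\,G^\top(\theta-\bar\theta)\ge\tfrac12\E\rho^2+\tfrac\beta4\E\lambda^2-\big(1+\tfrac{3\beta}4\big)\zeta,
\]
and the claim follows from $\beta\ge8$.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:approx} and \eqref{eq:cover}, and let $\tau>0$. If
\[
m\ge\frac{H^2\log(8CH)}{\tau^2},\qquad N\ge\frac{512\,C^2H^2B^2}{\tau^2},
\]
then the output of Algorithm \ref{alg} satisfies
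\[
\E\big[J(\pi^*)-J(\hat\pi)\big]\le2H^2\eps+7H^2\tau .
\]
The algorithm uses $O(Nm|\bA|d)$ arithmetic operations and stores $O(d)$ numbers.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:drift} and $4\beta\eta=1/4$,
\[
\E\|\theta^{j+1}-\bar\theta\|^2\le\E\|\theta^j-\bar\theta\|^2-\tfrac\eta4\E Z(\theta^j)+2\eta\beta\zeta .
\]
Summing over $j$ gives
\begin{equation}\label{eq:avg}
\frac1N\sum_{j<N}\E Z(\theta^j)\le\frac{64\beta B^2}N+8\beta\zeta\le\frac{2\tau^2}C .
\end{equation}
Let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. If $\nu\le C\mu$ is a probability measure, then $\E_\nu w\le\sqrt C\|w\|_\mu$. Hence \eqref{eq:loss} gives, for every $\theta$,
\[
J(\pi^*)-J(\pi_\theta)\le H(\tau_++\tau_-+2\tau)+H\sqrt C\big(\|w_+\|_\mu+\|w_-\|_\mu\big).
\]
The identities $1+\g H=H$ and $1+(1+\g)H=2H$ show that
\[
\tau_++\tau_-+2\tau=2H\eps+2(H+1)\tau .
\]
By \eqref{eq:w}, $\|w_+\|_\mu+\|w_-\|_\mu\le\sqrt{2Z(\theta)}+2\sqrt\zeta$. By \eqref{eq:avg} and Jensen's inequality, the expectation of this quantity at the returned iterate is at most $3\tau/\sqrt C$. The expected loss is thus at most $2H^2\eps+H(2H+5)\tau$, which implies the stated bound. The costs are read off from \eqref{eq:clip} and \eqref{eq:G}, whose sums can be accumulated one term at a time.
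\end{proof}

\begin{remark}
For deterministic transitions $e=e_*=0$, so $m=1$ suffices. If $\eps$ is unknown, one can run the algorithm for $\eps=\tau,2\tau,\dots,\lceil H/\tau\rceil\tau$ and select among the resulting policies by Monte Carlo evaluation. This adds $O(H^2\tau)$ to the loss and keeps the time polynomial.
\end{remark}

\subsection{Loss without a time limit}

One factor of $H$ disappears if computation is free. The next statement is a sampled form of the bound of Williams and Baird \cite{WB}, and we include it only for comparison.

\begin{proposition}\label{prop:search}
Under \eqref{eq:approx} and \eqref{eq:cover}, for every $\tau\in(0,1)$ there is a learner with expected loss at most $4H\eps+11H\tau$ whose number of samples is polynomial in $d,B,C,H,1/\tau$.
\end{proposition}
The proof is in Appendix \ref{app:search}.

\section{Optimality of the Horizon Factor}\label{sec:lower}

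We construct an MDP in which a few actions carry a hidden mark. A marked action always pays, while the other actions pay about half of the time. When an action does not pay, it leads to a more valuable state, so that $Q^*$ is nearly a function of the mark. Lemma \ref{lem:poly} makes the mark nearly linear, and Lemma \ref{lem:mdp} computes $Q^*$. Theorem \ref{thm:lower} shows that a fast learner cannot tell which actions pay, and so loses a constant per step.

Let $S\subset\{1,\dots,n\}$ have $k$ elements. A \emph{parity example with noise rate $\kappa$} is a pair $(x,b)$, where $x$ is uniform in $\{0,1\}^n$ and $b$ is $\sum_{i\in S}x_i\bmod2$, flipped independently with probability $\kappa$. In a \emph{uniform example}, $b$ is an independent fair bit.

\begin{assumption}\label{as}
For every $M$ there is an integer $k\ge2$ with the following property. For each fixed rational $\kappa\in(0,1/2)$, no randomized algorithm recovers every $S$ from parity examples with probability $2/3$ in time $O(n^{M\sqrt k})$.
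\end{assumption}

Noisy sparse parities are a standard source of hardness in learning theory \cite{FGKP}. For every fixed positive noise rate, the known algorithms have an exponent that is at least about $k/2$ \cite{GRV,Val,CSZ}. Assumption \ref{as} asks for much less growth in $k$. It does ask for this at arbitrarily small constant noise rates, and our proof uses that. We need the usual equivalence between recovery and testing.

\begin{lemma}\label{lem:decision}
Fix $k$, $\kappa$, $\delta>0$ and $c\ge1$. Suppose that a test runs in time $O(n^c)$ and that, for all large $n$ of the form $2^{kt}$, its acceptance probabilities on uniform examples and on parity examples with a uniformly random $S$ differ by at least $\delta$. Then every $S$ can be recovered with probability $2/3$ in time $O(n^{c+2})$.
\end{lemma}
The proof is in Appendix \ref{app:decision}.

\subsection{Hidden marks}

Let $n=2^{kt}$. A \emph{block} is a vector $y\in\{0,1\}^n$, and it is \emph{marked} for the key $S$ if $y_i=0$ for all $i\in S$. We use two random blocks, each the coordinatewise maximum of $t$ independent strings.
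\begin{itemize}
\item In a \emph{hot} block the strings are uniform. It is marked with probability $2^{-kt}=1/n$.
\item In a \emph{cold} block the strings come from parity examples conditioned on $b=1$. It is marked with probability $(2\kappa\,2^{-k})^t\le\kappa^t$.
\end{itemize}
If uniform examples replace the parity examples, the second procedure produces a hot block.

\begin{lemma}\label{lem:poly}
Let $D=\lceil\sqrt k\log_2(2H)\rceil$. There is a polynomial $z_S$ of degree $D$ in $\sum_{i\in S}y_i$, with coefficients depending only on $k$ and $H$, such that $z_S=1$ on marked blocks and $|z_S|\le1/H$ on all other blocks.
\end{lemma}
\begin{proof}
With $\mathrm{Ch}_D$ the Chebyshev polynomial of degree $D$, take
\[
z_S(y)=\mathrm{Ch}_D\Big(\frac{k-\sum_{i\in S}y_i}{k-1}\Big)\Big/\mathrm{Ch}_D\Big(\frac k{k-1}\Big).
\]
On unmarked blocks the numerator has modulus at most one. Since $\mathrm{Ch}_D(x)\ge\frac12(x+\sqrt{x^2-1})^D$ for $x\ge1$, the denominator is at least $\frac12(1+k^{-1/2})^D\ge\frac122^{D/\sqrt k}\ge H$.
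\end{proof}

\begin{remark}
Lemma \ref{lem:poly} is the classical approximation of a conjunction \cite{NS}. Distributions that differ only in a conjunction appear in \cite{BIVW} and in the planted orthogonal vectors problem \cite{KPR}. Noisy parities were used to hide the latent state of an MDP in \cite{GMR}, for a lower bound on exploration.
\end{remark}

\subsection{The hard MDP}

Fix an integer $\alpha\ge1$, put $K=4\alpha+2$, and let $\g$ be rational with $H\ge8K$. Take $k$ from Assumption \ref{as} for $M=(8\alpha+12)\log_2(2H)$, and take $D\ge2$ from Lemma \ref{lem:poly}. Set
\[
\kappa=2^{-(4\alpha+3)kD},\qquad |\bA|=n^{2D},\qquad p=n^{-D},\qquad g=1-\g^K\le K/H .
\]
Let $L$ be a multiple of $K$ so large that $\frac34H(1-\g^L)-L\g^L\ge\frac23H$. Below, only $n$ tends to infinity.

Call $h\in\{0,\dots,L-1\}$ a \emph{checkpoint} if $K$ divides $h$. Starting from $F_L=U_L=W_L=0$, define
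\[
(F_h,U_h)=\begin{cases}\big(g,\ \g(F_{h+1}+U_{h+1})\big),&h\text{ a checkpoint},\\ \big(\g F_{h+1},\ \g U_{h+1}\big),&\text{otherwise},\end{cases}
\qquad W_h=U_h+\g W_{h+1}.
\]
Then $0\le F_h\le g$. Moreover, $F_h+U_h$ is the sum of $g\g^{j-h}$ over the checkpoints $j\ge h$. This sum equals $\g^{h^+-h}-\g^{L-h}$, where $h^+$ is the least multiple of $K$ with $h^+\ge h$. Since $g\le1/8$,
\begin{equation}\label{eq:sizes}
F_h+U_h\le1,\qquad U_h\ge\tfrac34-\g^{L-h},\qquad W_0=\sum_{h<L}\g^hU_h\ge\tfrac23H .
\end{equation}

{\bf States.}
Each layer $h<L$ has its own key $S_h$. A state in this layer consists of two bits $u,f$ and, for every action $a$, a tag $c_a\in\{0,1,2\}$ and a block $y^a$. We call $f$ the \emph{flag}. Let $\chi_a=1$ if $y^a$ is marked for $S_h$, and $\chi_a=0$ otherwise.

Given $(h,u,f)$, generate the actions independently. The tag equals $0,1,2$ with probabilities $\frac12,\frac12-p,p$. The block is hot if $u=1$ and $c_a=2$, and it is cold otherwise. The state is \emph{regular} if the following hold:
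\begin{itemize}
\item no cold block is marked;
\item some unmarked action has tag $2$;
\item if $u=1$, some action is marked.
\end{itemize}
For large $n$, a given action witnesses either of the last two conditions with probability at least $p/n$. Thus a state is irregular with probability at most
\begin{equation}\label{eq:irregular}
|\bA|\kappa^t+2e^{-|\bA|p/n}=O\big(n^{-(4\alpha+1)D}\big).
\end{equation}
Let $\Lambda_{h,u,f}$ be the law of the state conditioned on being regular. The state space consists of the regular states and one absorbing state with zero reward and zero features. Each $\Lambda_{L,u,f}$ is the point mass at the absorbing state.

{\bf Rewards and transitions.}
In layer $h<L$, the reward is
\[
r(s,a)=U_h\one_{c_a\ne0}+gf\,\one_{h\text{ is a checkpoint}},
\]
which lies in $[0,1]$ by \eqref{eq:sizes}. The next state has law $\Lambda_{h+1,u',f'}$, where
\[
u'=\max(\chi_a,\one_{c_a=0}),\qquad
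f'=\begin{cases}u',&h\text{ a checkpoint},\\ f\,\one_{c_a=2},&\text{otherwise}.\end{cases}
\]
Thus a flag raised at one checkpoint earns the bonus $g$ at the next one only if the $K-1$ actions in between all have tag $2$.

{\bf Features and sampling.}
Put $\phi(s,a)=(n+1)^{-D}\,\mathbf e_h\otimes(1,y^a)^{\otimes D}$, where $\mathbf e_0,\dots,\mathbf e_{L-1}$ is the standard basis of $\mathbb R^L$. Let $\nu_0=\Lambda_{0,1,0}$. To sample from $\mu$, choose $(h,u,f)$ uniformly in $\{0,\dots,L\}\times\{0,1\}^2$, draw $s\sim\Lambda_{h,u,f}$, and choose a uniform action.

\begin{lemma}\label{lem:mdp}
For all keys, this MDP satisfies \eqref{eq:approx} and \eqref{eq:cover} with $\eps=K/H$ and $dBC=O(n^{4D})$. The loss of any policy is at least $\frac23H\,\E X$, where
\[
X=\frac1{W_0}\sum_{h<L}\g^hU_h\,\one\{\text{the action taken in layer $h$ has tag }0\}\in[0,1].
\]
\end{lemma}
\begin{proof}
Let $V(s)=W_h+uU_h+fF_h$. In a regular state every marked action has tag $2$, so $u'=\chi_a+\one_{c_a=0}$. The recursions for $F,U,W$ then give
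\begin{equation}\label{eq:Qstar}
r(s,a)+\g\,\E V(s')=W_h+\chi_aU_h+\begin{cases}fF_h,&h\text{ a checkpoint},\\ fF_h\one_{c_a=2},&\text{otherwise}.\end{cases}
\end{equation}
If $u=1$, a marked action maximizes this expression. If $u=0$, no action is marked, and an action of tag $2$ maximizes it. In both cases the maximum is $V(s)$. Hence $V=V^*$, and \eqref{eq:Qstar} is $Q^*(s,a)$.

By Lemma \ref{lem:poly}, there is $\bar\theta$ of norm $O(n^D)$ such that
\[
Q_{\bar\theta}(s,a)=W_h+g/2+U_h\,z_{S_h}(y^a)\qquad\text{in layer }h<L .
\]
Its distance from $Q^*$ is at most $g/2+1/H\le K/H$. The initial law and all transition laws are at most $4(L+1)$ times the state marginal of $\mu$. So \eqref{eq:cover} holds with $C=4(L+1)|\bA|$. Since $d=L(n+1)^D$, one has $dBC=O(n^{4D})$.

Finally, $J(\pi^*)=W_0+U_0$. The initial flag is zero, so the discounted bonuses of an episode sum to at most $U_0$. The remaining discounted rewards sum to $W_0(1-X)$. The bound on the loss now follows from \eqref{eq:sizes}.
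\end{proof}

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
Suppose that Assumption \ref{as} holds. Let $\alpha\ge1$ be an integer, let $K=4\alpha+2$, and let $\g,\eps$ be rational with $H\ge8K$ and $0<\eps\le K/H$. Consider a learner for which the training and each decision of the output policy take time $O((dBC)^\alpha)$, with a constant that may depend on $\g$ and $\eps$. The policy may be randomized and may depend on past observations. Then, on some instance satisfying \eqref{eq:approx} and \eqref{eq:cover},
\[
\E\big[J(\pi^*)-J(\hat\pi)\big]>\frac{H^2\eps}{4K}.
\]
\end{theorem}
\begin{proof}
Multiplying all rewards by $\eps H/K\le1$ scales the approximation error and the loss alike. It therefore suffices to treat $\eps=K/H$. Suppose that the expected loss is at most $H/4$ on every instance. Draw the keys independently and uniformly, train the learner, and run its policy for one episode. Lemma \ref{lem:mdp} gives $\E X\le3/8$. The training and the episode together generate at most $T=O(n^{4\alpha D})$ states.

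For $0\le j\le L$, define an experiment $\mathsf E_j$ by making three changes:
\begin{itemize}
\item states are generated without conditioning on regularity;
\item in the layers $h\ge j$, all blocks are hot;
\item transitions out of the checkpoints $h\ge j$ set $f'=0$.
\end{itemize}
Let $x_j$ be the expectation of $X$ in $\mathsf E_j$. By \eqref{eq:irregular} and a union bound over the $T$ states, $x_L\le3/8+o(1)$. In $\mathsf E_0$, the tags of a new state in the final episode are independent of its features and of everything observed earlier. Hence $x_0=1/2$.

Let $\mathsf E_j'$ be $\mathsf E_{j+1}$ with one further change: if $j$ is a checkpoint, the transitions out of layer $j$ also set $f'=0$. Denote the expectation of $X$ in this experiment by $x_j'$.

\emph{Step 1: $|x_j'-x_{j+1}|=o(1)$.}
We may assume that $j$ and $j+K$ are both checkpoints, since otherwise the change affects no observation. Run $\mathsf E_j'$ and $\mathsf E_{j+1}$ with the same random numbers. Their observations and their values of $X$ agree unless there is a chain of generated transitions
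\[
s_j\to s_{j+1}\to\dots\to s_{j+K},
\]
starting in layer $j$, whose last $K-1$ actions all have tag $2$.

We bound the probability of such a chain in $\mathsf E_j'$. Consider the states in the layers $j+1,\dots,j+K-1$ that descend from layer $j$. They have flag zero and hot blocks, so whether one of their nonzero tags is $1$ or $2$ affects no observation. Conditionally on all observations and on which tags vanish, these nonzero tags are therefore independent, and each equals $2$ with probability $2p$. Every generated state ends at most one chain. The probability in question is at most $T(2p)^{K-1}=O(n^{-D})$.

\emph{Step 2: a test for parity examples.}
In $\mathsf E_j'$, the bit $u'$ of a transition out of a layer $h\ge j$ influences neither the later blocks nor the later flags. So the keys $S_h$ with $h>j$ are not needed, and $S_j$ is needed only to generate the cold blocks of layer $j$.

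The test chooses $j$ uniformly in $\{0,\dots,L-1\}$ and draws $S_0,\dots,S_{j-1}$ itself. It simulates $\mathsf E_j'$, building the cold blocks of layer $j$ from those of its input examples that have $b=1$. It knows all tags, so it can compute $X$, and it accepts with probability $X$. On parity examples with a uniform key, the simulation is $\mathsf E_j'$. On uniform examples, it is $\mathsf E_j$. By Step 1, the two acceptance probabilities differ by
\[
\frac1L\sum_{j<L}(x_j-x_j')=\frac{x_0-x_L}L+o(1)\ge\frac1{8L}-o(1).
\]
Truncating the rejection sampling and rounding probabilities to $n$ bits changes this by $o(1)$. A state and its features can be generated in time $O(n^{3D+1})$, so the test takes time $O(n^{(4\alpha+3)D+1})$. By Lemma \ref{lem:decision}, the key can be recovered in time $O(n^{(4\alpha+6)D})$. Since $D\le2\sqrt k\log_2(2H)$, this is $O(n^{M\sqrt k})$, contrary to Assumption \ref{as}.
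\end{proof}

\begin{remark}
A learner whose time is polynomial in $d,B,C,H,1/\eps$ has a single exponent $\alpha$ for all $\g$ and $\eps$. Under Assumption \ref{as}, its worst-case loss is therefore $\Omega(H^2\eps)$ for large $H$ and $\eps\le1/H$. Algorithm \ref{alg} with $\tau=\eps$ attains this order. We have not shown that the constant $2$ in Theorem \ref{thm:upper}, or the dependence on $\alpha$ in Theorem \ref{thm:lower}, is optimal.
\end{remark}

\appendix
\section*{Appendices}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Proposition \ref{prop:basic}}\label{app:basic}
\begin{proof}
From $\cT q\ge r+\g P^{\pi^*}q$ and $Q^*=r+\g P^{\pi^*}Q^*$, one obtains $(I-\g P^{\pi^*})(q-Q^*)\ge\ell$. The inverse of $I-\g P^{\pi^*}$ has nonnegative entries, which proves \eqref{eq:comp}.

For any policy $\pi'$, the definition of $\nu^{\pi'}$ gives
\[
\E_{s\sim\nu_0}\,q(s,\pi'(s))-J(\pi')=H\,\E_{\nu^{\pi'}}\big[q-r-\g P^{\pi'}q\big]\ge H\,\E_{\nu^{\pi'}}\ell,
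\]
with equality for $\pi'=\pi$. Subtract the relations for $\pi$ and $\pi^*$, and use $q(s,\pi(s))\ge q(s,\pi^*(s))$. This proves \eqref{eq:loss}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sample}}\label{app:sample}
\begin{proof}
Given $(s,a)$, both $\hat\ell-\ell(s,a)$ and $\xi$ are centered averages of $m$ independent variables with range at most $H$. By Hoeffding's inequality, each of $\E e^2$ and $\E e_*^2$ is at most
\[
\int_0^\infty4x\exp\Big(-\frac{2m(\tau^2+x^2)}{H^2}\Big)dx=\frac{H^2}m\exp\Big(-\frac{2m\tau^2}{H^2}\Big)\le\frac{\tau^2}{(8CH)^2}=\zeta .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:search}}\label{app:search}
\begin{proof}
Let $\Theta$ be a $\tau$-net of the ball of radius $B$, with $\log|\Theta|\le d\log(1+2B/\tau)$. Draw $N$ pairs from $\mu$, with $m$ next states each. Return $\pi_\theta$ for the $\theta\in\Theta$ that minimizes the largest sampled value of $|\hat\ell|$.

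Take $N=\lceil CH\tau^{-1}\log(2|\Theta|/\tau)\rceil$ and $m=\lceil H^2\tau^{-2}\log(4N|\Theta|/\tau)\rceil$. By Hoeffding's inequality and a union bound, the following hold for all $\theta\in\Theta$ with probability at least $1-\tau$:
\begin{itemize}
\item $|\hat\ell-\ell|\le\tau$ at every sampled pair;
\item if the set $\{|\ell|>2\eps+4\tau\}$ has $\mu$-measure above $\tau/(CH)$, then it contains a sampled pair.
\end{itemize}
The point of $\Theta$ nearest to $\bar\theta$ has $\|q-Q^*\|_\infty\le\eps+\tau$, and hence $\|\ell\|_\infty\le2\eps+2\tau$. The returned parameter therefore has $|\ell|\le2\eps+4\tau$ at all sampled pairs, and so outside a set of measure at most $\tau/(CH)$. Since $|\ell|\le H$ everywhere, \eqref{eq:loss} and \eqref{eq:cover} bound its loss by $2H(2\eps+5\tau)$. The exceptional event adds at most $H\tau$ to the expectation.
\end{proof}

\subsection{Proof of Lemma \ref{lem:decision}}\label{app:decision}
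\begin{proof}
Appending independent uniform coordinates brings $n$ to the form $2^{kt}$ and increases it by a factor of at most $2^k$. Before each run of the test, apply a fresh random permutation to the coordinates. The acceptance probability on parity examples is then the same for every $S$.

Now replace coordinate $i$ of every example by an independent fair bit. If $i\notin S$, the law of the examples is unchanged. If $i\in S$, they become uniform examples. Using $O(\delta^{-2}\log n)$ runs for each estimate, find the acceptance probability within $\delta/5$ for every $i$, and also for uniform examples generated directly. With probability at least $2/3$ all estimates are accurate. In that case $S$ consists of the indices whose estimate is within $\delta/2$ of the estimate for uniform examples.
\end{proof}

\end{document}
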